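# Detection Limits for Sparse Additive Kernel CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive CCA searches for nonlinear correlation between two high-dimensional random vectors, under sparsity budgets $C_f\ge C_g$. With $n$ samples and $p$ covariates in each view, marginal thresholding is guaranteed to detect a correlation of order $C_fC_g\sqrt{\log p/n}$. We determine how far any test can improve on this. Assume a bounded nonconstant kernel, budgets above a constant that depends on the kernel, and $p\ge C_f^6$. The smallest correlation that can be distinguished from the hypothesis that all covariates are irrelevant then has order

$$\min\Big\{1,\ C_f\sqrt{\tfrac{\log p}{n}}+C_g\sqrt{\tfrac{\log C_g\log p}{n}}+\tfrac{C_fC_g\log C_g\log p}{n}\Big\}.$$

Each of the three terms can dominate. If the null hypothesis is independence of the two views, the last two terms disappear and a permutation test is rate optimal. Dependence within a view is unrestricted. The optimal tests use the global maximum of a nonconvex objective.

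## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) measures the association between random vectors $X$ and $Y$ by the largest correlation between $u^TX$ and $v^TY$. Balakrishnan, Puniyani & Lafferty (2012), henceforth BPL, replace these linear forms by sparse additive functions

$$f(x)=\sum_{j=1}^p f_j(x_j),\qquad g(y)=\sum_{k=1}^p g_k(y_k),$$

whose sizes are limited by $\ell_1$ budgets $C_f$ and $C_g$. Their theory rests on a uniform bound of order $\sqrt{\log p/n}$ for the errors in the marginal covariances of $f_j(X_j)$ and $g_k(Y_k)$. Passing from marginal to additive covariances multiplies this bound by $C_fC_g$.

BPL close with two suggestions. Weaker marginal correlations might be detected by looking for a *bicluster* among them, and the additive objective might serve as a test of independence. In this paper we find the statistical limits of both proposals, up to constants, for bounded kernels and $p$ large relative to the budgets. The answer depends on the null hypothesis. Under independence, the product of the budgets can be replaced by the larger budget. Under the weaker hypothesis that every covariate is irrelevant, we construct examples that force two further terms, and we prove that no others are needed.

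Sharp detection results are available in Gaussian models. Butucea & Ingster (2013) and Knight & Chhor (2026) treat a submatrix in independent noise, and Xie & Huang (2026) analyze a scan test for sparse CCA with identity covariance in each view. Permutation tests of independence are known to be minimax optimal against smooth density alternatives (Berrett et al., 2021; Kim et al., 2022). These results do not cover our setting, where the errors in the marginal covariances are dependent and a function of unit variance can take values as large as its budget.

The closest work concerns quadratic empirical processes over $\ell_1$ balls (Bartlett et al., 2012; Brugiapaglia et al., 2021). For linear functions, polarizing those bounds already replaces the product by the larger budget, up to logarithmic factors. Burstein, Iosevich & Krause (2026) reduce such factors by a compression argument, which we also use. Polarization, however, attaches the remaining logarithm to the larger budget, and it gives no lower bound for testing. The exact rates require an asymmetric inequality and a separate argument for permutations.

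Sections 2 and 3 describe the function classes and the testing problems. Section 4 states the results, and Section 5 discusses what remains open.

## 2. Sparse additive correlation

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. After rescaling, examples include the Gaussian kernel, the second order Sobolev space on an interval, and the linear kernel on $[-1,1]$. Define

$$\mathcal F(C)=\Big\{\sum_{j=1}^pf_j(x_j):\ \sum_{j=1}^p\|f_j\|_{\mathcal H}\le C\Big\}.$$

This class contains the functions $\sum_j\mu_jf_j$ with $\|\mu\|_1\le C$ and $\|f_j\|_{\mathcal H}\le1$, the form used in the theoretical analysis of BPL. Their algorithms place the budget on empirical norms instead, and we do not treat that variant.

Fix $C_f\ge C_g\ge1$. For a law $P$ of $(X,Y)$, let

$$\rho(P)=\sup\big\{\operatorname{cov}(f,g):\ f\in\mathcal F(C_f),\ g\in\mathcal F(C_g),\ \operatorname{var}f\le1,\ \operatorname{var}g\le1\big\},\tag{1}$$

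where $f=f(X)$ and $g=g(Y)$. We observe $n$ independent pairs with empirical law $P_n$, and our statistic is $\hat\rho=\rho(P_n)$.

Throughout, $\ell=\log(ep)$ and $\lesssim$ hides an absolute constant. For the lower bounds, $K$ must be nonconstant. We then fix points $x_+,x_-$ with

$$\kappa=\tfrac12\|K(x_+,\cdot)-K(x_-,\cdot)\|_{\mathcal H}\in(0,1],$$

and $\asymp$ hides constants that depend only on $\kappa$.

## 3. Marginal thresholding and biclusters

In the terminology of BPL, every covariate is *irrelevant* when $\operatorname{cov}(f_j(X_j),g_k(Y_k))=0$ for all $j,k$ and all $f_j,g_k\in\mathcal H$. Let $\mathcal P_{\rm irr}$ be the set of such laws. It contains the set $\mathcal P_{\rm ind}$ of laws under which $X$ and $Y$ are independent.

The *detection limit* $\rho^*(\mathcal P_0)$ is the infimum of those $r>0$ for which some test satisfies

$$\sup_{P\in\mathcal P_0}\mathbb P(\text{reject})+\sup_{P:\,\rho(P)\ge r}\mathbb P(\text{accept})\le\tfrac12 .$$

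It is at most one, since the alternative is empty for $r>1$.

Theorem 5.3 of BPL shows that marginal thresholding detects a marginal covariance of order $\sqrt{\ell/n}$ between functions in the unit ball of $\mathcal H$. The largest such covariance is at least $\rho(P)/(C_fC_g)$. The resulting bound on either detection limit has order $C_fC_g\sqrt{\ell/n}$.

We say that $P$ has a *bicluster of height $\tau$* if there are nonempty index sets $S,T$ and functions $f_j,g_k$ in the unit ball such that

$$\min_{j\in S,\,k\in T}\operatorname{cov}(f_j,g_k)\ge\tau,\qquad \operatorname{var}\Big(\frac1{|S|}\sum_{j\in S}f_j\Big)\le C_f^{-2},\qquad \operatorname{var}\Big(\frac1{|T|}\sum_{k\in T}g_k\Big)\le C_g^{-2}.$$

Thus $C_f^2$ and $C_g^2$ are effective side lengths. The variance conditions hold if $|S|\ge C_f^2$, $|T|\ge C_g^2$ and the functions within each view are uncorrelated. Some such condition is needed, since duplicating a covariate adds no information. Let $\tau^*(\mathcal P_0)$ be the detection limit for the height, defined in the same way as $\rho^*$.

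## 4. Main theoretical results

We first bound $\hat\rho$ under each null hypothesis and then state the matching lower bounds. The proofs are in the supplementary material. Put

$$r_{\rm ind}=\min\Big\{1,\ C_f\sqrt{\frac\ell n}\Big\},$$

$$r_{\rm irr}=\min\Big\{1,\ C_f\sqrt{\frac\ell n}+C_g\sqrt{\frac{\ell\log(eC_g)}n}+\frac{C_fC_g\,\ell\log(eC_g)}n\Big\}.$$

**Lemma 4.1 (Uniform bound under irrelevance)** *For every $P\in\mathcal P_{\rm irr}$, we have $\mathbb E\hat\rho\lesssim r_{\rm irr}$.*

**Lemma 4.2 (Uniform bound under permutation)** *Fix any data set. Let $\hat\rho_\pi$ be the statistic computed from the pairs $(X_{\pi(i)},Y_i)$, where $\pi$ is a uniformly random permutation. Then $\mathbb E_\pi\hat\rho_\pi\lesssim r_{\rm ind}$.*

Both lemmas hold for all $n$, $p$ and $C_f\ge C_g\ge1$. Lemma 4.1 is proved by encoding $g$ while learning $f$ online, so that only $g$ pays for a description. Lemma 4.2 uses the division into light and heavy pairs that Kahn and Szemerédi introduced for random regular graphs (Friedman et al., 1989).

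**Theorem 4.3 (Detection limits)** *If $C_f\ge C_g\ge2/\kappa$ and $p\ge C_f^6$, then for every $n$,*

$$\rho^*(\mathcal P_{\rm irr})\asymp r_{\rm irr},\qquad\rho^*(\mathcal P_{\rm ind})\asymp r_{\rm ind}.$$

*The first rate is attained by thresholding $\hat\rho$, and the second by the permutation test based on $\hat\rho$. The first lower bound holds even if the null hypothesis requires $X_j$ and $Y_k$ to be independent for every pair $(j,k)$.*

No term of $r_{\rm irr}$ can be dropped. Let $C_g\to\infty$ with $r_{\rm irr}\to0$. The first term dominates when $C_f\ge C_g\log C_g$, and the second when $C_f=C_g$. When $C_f=C_g\sqrt{\log C_g}$ and $n\asymp C_g^2\ell(\log C_g)^{7/4}$, the third term has order $(\log C_g)^{-1/4}$ and the others have order $(\log C_g)^{-3/8}$.

Under the conditions of the theorem, the limit against irrelevance tends to zero exactly when

$$C_f\,(C_f+C_g\log C_g)\log p=o(n).$$

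Against independence the condition is $C_f^2\log p=o(n)$. The guarantee for marginal thresholding needs $C_f^2C_g^2\log p=o(n)$.

The additional terms arise because irrelevant covariates may share a latent label. A correlation can then be confined to a subpopulation of relative size about $C_g^{-2}$, chosen from $\exp(c\log C_g\log p)$ candidates. This gives the second term. For the third, the null law cancels the correlation with rare, large values of $f$, and the sample cannot show whether these values are missing by chance.

**Corollary 4.4 (Biclusters)** *Under the conditions of Theorem 4.3, $\tau^*(\mathcal P_0)\asymp\rho^*(\mathcal P_0)/(C_fC_g)$ for both null hypotheses. In particular, if $C_f^2=C_g^2=m$ and $n\ge m\ell\log m$, then*

$$\tau^*(\mathcal P_{\rm irr})\asymp\sqrt{\frac{\log m\,\log p}{nm}},\qquad\tau^*(\mathcal P_{\rm ind})\asymp\sqrt{\frac{\log p}{nm}}.$$

## 5. Discussion

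Bicluster structure does reveal marginal correlations below the thresholding level, and Corollary 4.4 gives the size of the gain. The lower bounds use only binary covariates. In the range of Theorem 4.3, nonlinear components therefore cost only a constant factor relative to linear ones.

Our results are statistical. We give no efficient algorithm for (1), and computational barriers are known already for linear sparse CCA (Gao et al., 2017). The exact rates for $p<C_f^6$ remain open, as does the extension to more than two views.

# Supplementary material

## A. Lower bounds

Assume the conditions of Theorem 4.3. All covariates will take the values $x_\pm$, which we write as $\pm1$. The function $h=(K(x_+,\cdot)-K(x_-,\cdot))/(2\kappa)$ has norm one, and $h(x_+)-h(x_-)=2\kappa$. Hence a linear form $\sum_jc_jx_j$ in the signs belongs to $\mathcal F(\|c\|_1/\kappa)$, up to an additive constant.

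Let $\Lambda$ be the likelihood ratio of the sample under a mixture of alternatives, relative to one null law. If $\mathbb E_0\Lambda^2\le5/4$, the total variation distance is at most $1/4$, so the two errors of any test sum to at least $3/4$. We may reveal latent variables when computing $\Lambda$.

### A.1. The first term

This is a standard second moment argument, as in Ingster et al. (2010). Under the null, all covariates are independent uniform signs. Let $m=\lfloor\kappa^2C_f^2\rfloor$ and $N=\lfloor p/m\rfloor$. Form $S$ by choosing one uniform index from each of $m$ disjoint groups of size $N$. Fix $T$ of size $\lfloor\kappa^2C_g^2\rfloor$, and put

$$f_S=|S|^{-1/2}\sum_{j\in S}x_j,\qquad g=|T|^{-1/2}\sum_{k\in T}y_k .$$

For $0<r\le1$, the alternative indexed by $S$ has density $1+r\sin f_S\sin g$. Its marginals are uniform, so $(f_S,g)$ is feasible in (1). With $u=m^{-1/2}$,

$$\mathbb E_0[f_S\sin f_S]=\frac{\sin u}{u}\cos^{m-1}u\ge\frac{\sin1}2 .$$

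The same bound holds for $g$, and therefore $\operatorname{cov}(f_S,g)\ge r/6$.

If $|S\cap S'|=O$, then

$$0\le\mathbb E_0[\sin f_S\sin f_{S'}]=\tfrac12\cos^{2(m-O)}(u)\,\big(1-\cos^O(2u)\big)\le O/m .$$

For independent draws of $S$ and $S'$, we have $O\sim{\rm Bin}(m,1/N)$. Thus

$$\mathbb E_0\Lambda^2\le\mathbb E\,e^{nr^2O/m}=\Big(1+\frac{e^{nr^2/m}-1}N\Big)^m .$$

This is at most $e^{1/5}<5/4$ when $r^2=\min\{1,(m/n)\log(1+N/(5m))\}$. Since $N/m\ge p^{1/3}/2$, we have $r\asymp r_{\rm ind}$. The null law lies in both $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm irr}$.

### A.2. The second and third terms

The construction writes indicators of small sets as sums of characters. Błasiok et al. (2019) use that device in a lower bound for sparse recovery.

Let $q=2^k\ge4$ be the largest power of two not exceeding $\kappa^2C_g^2$. Let $M\le\kappa C_f/\sqrt q$ be an odd positive integer, and let $d$ be the largest integer with $4^{d+1}qM\le p$. Since $qM\le C_f^2\le p^{1/3}$ and $p\ge64$, we have $d\ge1$ and $d\asymp\ell$.

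**Two basic laws.** For $0<r\le1$, define a law $Q_1$ for signs $(U_1,\dots,U_M,V)$ as follows. The sum $\sum_lU_l$ and $V$ are uniform on $\{\pm1\}$ with correlation $r$. Given these two values, $U$ is uniform among the sign vectors with that sum. Thus $\mathbb E\,U_lV=r/M$.

We pair $Q_1$ with a law $Q_0$ under which all the signs have mean zero and $\mathbb E\,U_lV=0$. There are two choices.

(a) Take $M=1$, and let $Q_0$ be uniform. Then $\chi^2(Q_1\|Q_0)=r^2$.

(b) Take $M$ as large as allowed, and let $Q_0=(MQ_1+rQ')/(M+r)$. Here $Q'$ is the law under which $V$ is uniform and every $U_l=-V$. Then $dQ_1/dQ_0\le1+r/M$, so $\chi^2(Q_1\|Q_0)\le r/M$.

**The null law.** A *module* draws a uniform label $(b,z)\in\{1,\dots,d\}\times\mathbb F_2^k$ and, independently, $(U,V)\sim Q_0$. It outputs the covariates

$$X_{\sigma,\xi,l}=\sigma_b(-1)^{\xi\cdot z}U_l,\qquad Y_{\sigma,\xi}=\sigma_b(-1)^{\xi\cdot z}V,$$

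indexed by $\sigma\in\{\pm1\}^d$, $\xi\in\mathbb F_2^k$ and $l\le M$. Take $2^{d+2}$ independent modules. They use at most $p$ covariates in each view, and we make the remaining covariates constant. Every $X$ covariate is uncorrelated with every $Y$ covariate. Being binary, the two are independent.

**The alternatives.** Choose one module and points $z_1,\dots,z_d\in\mathbb F_2^k$ uniformly at random. In that module, draw $(U,V)$ from $Q_1$ whenever $z=z_b$. Put $\sigma(\xi)_b=(-1)^{\xi\cdot z_b}$. By orthogonality of characters,

$$f:=q^{-1/2}\sum_{\xi,l}X_{\sigma(\xi),\xi,l}=\sqrt q\,\mathbf 1\{z=z_b\}\sum_lU_l,$$

$$g:=q^{-1/2}\sum_\xi Y_{\sigma(\xi),\xi}=\sqrt q\,\mathbf 1\{z=z_b\}\,V .$$

These functions have budgets $M\sqrt q/\kappa\le C_f$ and $\sqrt q/\kappa\le C_g$. They have mean zero, variance one and covariance $r$.

**The second moment.** Write $\chi^2=\chi^2(Q_1\|Q_0)$, and suppose that $n\chi^2\le dq\log q$. For two alternatives in different modules, the product of the likelihood ratios has null expectation one. For two in the same module whose points $z_b$ agree in $O$ places, the expectation is

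$$\Big(1+\frac{O\chi^2}{dq}\Big)^n\le q^{O}.$$

Since $O\sim{\rm Bin}(d,1/q)$, we have $\mathbb Eq^O\le2^d$. Hence $\mathbb E_0\Lambda^2\le1+2^d/2^{d+2}=5/4$.

Choice (a) therefore permits $r=\min\{1,\sqrt{dq\log q/n}\}$, and choice (b) permits $r=\min\{1,Mdq\log q/n\}$. We have $q\asymp C_g^2$ and $\log q\asymp\log(eC_g)$, and in case (b), $Mq\asymp C_fC_g$. Together with A.1, this proves the lower bounds of Theorem 4.3. ∎

## B. Tools for the upper bounds

Let $\phi_{ij}$, for $i\le n$ and $j\le p$, be vectors of norm at most one in a finite-dimensional Euclidean space. Put

$$f(\theta)_i=\sum_j\langle\theta_j,\phi_{ij}\rangle,\qquad\Theta=\Big\{\theta:\sum_j\|\theta_j\|\le A\Big\},\qquad F_A=f(\Theta)\subset[-A,A]^n .$$

Define $G_B$ in the same way from a second array, with $A\ge B\ge1$. The tools below apply to either set. On $\mathbb R^n$, $\|\cdot\|$ denotes the Euclidean norm.

### B.1. Random rounding

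We combine Maurey's sampling argument (Pisier, 1981) with Gaussian perturbation and change of measure, as in Catoni & Giulini (2017).

**Lemma B.1 (Rounding)** *For $0<s\le A$ there is a probability measure $\nu_s$ on the span of $F_A$ with the following property. Every $f\in F_A$ is the mean of a random vector $\tilde f$ such that $\operatorname{var}\tilde f_i\le2s^2$ for all $i$ and ${\rm KL}(\tilde f\,\|\,\nu_s)\le2A^2\ell/s^2$.*

*Proof.* Write $\theta_j=Aw_jv_j$, where $w$ is a probability vector and $\|v_j\|\le1$. Draw $J\sim w$ and then $\xi\sim N(v_J,I)$. The vector $(A\langle\xi,\phi_{iJ}\rangle)_i$ has mean $f$, and its coordinates have variance at most $2A^2$. Let $\tilde f$ be the average of $\lceil A^2/s^2\rceil$ independent copies. Define $\nu_s$ in the same way with $J$ uniform and $\xi\sim N(0,I)$. Each copy of $(J,\xi)$ contributes at most $\log p+1/2\le\ell$ to the divergence. ∎

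We write $\tilde{\mathbb E}$ for expectation over auxiliary randomness of this kind. Suppose that $H(\omega)$ is a random function with $\mathbb Ee^{H(\omega)}\le1$ for each $\omega$, and that $\nu$ is a fixed probability measure. Then $Z=\log^+\int e^H\,d\nu$ satisfies $\mathbb EZ\le1$. The Donsker–Varadhan inequality gives, simultaneously for all laws of $\omega$,

$$\tilde{\mathbb E}H(\omega)\le{\rm KL}(\omega\,\|\,\nu)+Z.\tag{2}$$

### B.2. Prediction

Let $\alpha=1+1/\ell$ and $\|\theta\|_\alpha=(\sum_j\|\theta_j\|^\alpha)^{1/\alpha}$. For $1<\alpha\le2$, Ball, Carlen & Lieb (1994) prove that in $L_\alpha$,

$$\|x\|^2+(\alpha-1)\|y\|^2\le\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big).$$

This applies to $\|\cdot\|_\alpha$, because Euclidean space embeds isometrically in $L_\alpha$ through Gaussian variables. Hölder's inequality gives $\|f(\theta)\|_\infty\le e\|\theta\|_\alpha$.

Put $\Psi(\theta)=15\ell\|\theta\|_\alpha^2$, so that $0\le\Psi\le15A^2\ell$ on $\Theta$. Suppose that $\hat\theta$ minimizes $\Psi+R$ over a convex subset of $\Theta$, where $R$ is convex. Comparing $\hat\theta$ with $(\theta+\hat\theta)/2$ and using $15/2>e^2$, we obtain for every $\theta$ in that subset

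$$(\Psi+R)(\theta)\ge(\Psi+R)(\hat\theta)+\|f(\theta)-f(\hat\theta)\|_\infty^2 .\tag{3}$$

The next lemma is a standard regret bound for following the regularized leader.

**Lemma B.2 (Prediction)** *Fix $\mu>0$. The indices $i$ arrive in any order. Each comes with a number $\gamma_i\ge0$, and a number $y_i$ is revealed afterwards. One can choose $\hat f_i$ before seeing $y_i$ or any later data, so that for all $f\in F_A$,*

$$\sum_i(y_if_i-\gamma_if_i^2)\le\sum_i(y_i\hat f_i-\gamma_i\hat f_i^2)+\mu\sum_iy_i^2+\frac{4A^2\ell}\mu .$$

*Proof.* Number the indices in order of arrival. With $f=f(\theta)$, put $\Phi_i(\theta)=\sum_{k\le i}(y_kf_k-\gamma_kf_k^2)-\Psi(\theta)/(4\mu)$. Let $\hat\theta$ maximize $\Phi_{i-1}(\theta)-\gamma_if_i^2$ on $\Theta$, and set $\hat f_i=f(\hat\theta)_i$. By (3),

$$\Phi_i(\theta)\le\max\Phi_{i-1}-\gamma_i\hat f_i^2+y_if_i-\frac{(f_i-\hat f_i)^2}{4\mu}\le\max\Phi_{i-1}+y_i\hat f_i-\gamma_i\hat f_i^2+\mu y_i^2 .$$

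Iterate, using $\max\Phi_0=0$. ∎

### B.3. Compression

The *center* $c(E)$ of a nonempty closed convex set $E\subset F_A$ is $f(\hat\theta)$, where $\hat\theta$ is the unique minimizer of $\Psi$ on $\{\theta\in\Theta:f(\theta)\in E\}$. For nested sets $E_0\supset E_1\supset\cdots$, inequality (3) telescopes to

$$\sum_l\|c(E_l)-c(E_{l-1})\|_\infty^2\le15A^2\ell.\tag{4}$$

The following procedure is a sample compression scheme (Littlestone & Warmuth, 1986). The idea of processing thresholds from large to small against a single potential appears in Burstein et al. (2026).

Let $g$ belong to a closed convex set $E\subset G_B$. Fix a tolerance $\delta\ge0$ and finitely many positive *levels*, which are visited in decreasing order. At level $s$, write $h=c(E)$ for the current center. Call an index $i$ *wrong* if

$$|g_i|\ge s\text{ and }|h_i|<s/2,\qquad\text{or}\qquad|g_i|\le s/4\text{ and }|h_i|\ge s/2 .$$

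While more than $\delta n$ indices are wrong, pick one. Intersect $E$ with whichever of $\{v:v_i\ge s\}$, $\{v:v_i\le-s\}$ and $\{v:|v_i|\le s/4\}$ contains $g$, and update $h$. When this stops, put $T_s=\{i:|h_i|\ge s/2\}$ and continue to the next level with the current $E$.

Let $m_s$ be the number of constraints imposed at level $s$. No index is used twice at one level. Each constraint moves a coordinate of the center by at least $s/4$, so (4) gives

$$\sum_ss^2m_s\le240B^2\ell.\tag{5}$$

The set $T_s$ is determined by the unordered collection of constraints at levels $\ge s$. Apart from at most $\delta n$ exceptional indices,

$$\{i:|g_i|\ge s\}\subset T_s\subset\{i:|g_i|>s/4\}.\tag{6}$$

## C. Proof of Lemma 4.1

Put $L=\log(eA)$. In the following inequality, $L$ multiplies only the smaller budget. The proof converts a regret bound into a probabilistic one, in the manner of Rakhlin & Sridharan (2017).

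**Lemma C.1 (Asymmetric bound)** *For independent uniform signs $\zeta_i$ and all $\lambda,\mu>0$,*

$$\mathbb E\sup_{f\in F_A,\,g\in G_B}\Big[\sum_i\zeta_if_ig_i-\lambda\|f\|^2-\mu\|g\|^2\Big]\lesssim(\lambda+\mu)n+\frac{A^2\ell}\mu+\frac{B^2\ell L}\lambda .$$

*Proof.* **Step 1: encoding $g$.** Run the compression procedure from $E=G_B$ with $\delta=A^{-5}$. The levels are the powers of two in $[1,B]$, and each wrong index is picked uniformly at random. Let $w_i$ be the largest $s$ with $i\in T_s$, or $1$ if there is none.

There are at most $A$ levels, so at most $n/A^4$ indices are exceptional at some level. By (6), all other indices satisfy $|g_i|/2\le w_i\le\max\{1,4|g_i|\}$. Hence, for every $f\in F_A$,

$$\sum_iw_i^2\le2n+16\|g\|^2,\qquad\sum_i\frac{f_i^2g_i^2}{w_i^2}\le n+4\|f\|^2.\tag{7}$$

For each level $s$, independently draw a rounding $\tilde g^{\,s}$ of $g$ from Lemma B.1. The *message* $\omega_s$ consists of $\tilde g^{\,s}$ and the list of constraints imposed at level $s$.

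Define a reference law $\nu$ under which all lists and roundings are independent, and the rounding at level $s$ has law $\nu_s$. A list is generated by stopping with probability $1/2$ at each step, and otherwise appending a uniform choice among the $3n$ possible constraints. Given the earlier lists, the actual list at level $s$ has probability at most $(\delta n)^{-m_s}$. Its likelihood ratio is therefore at most $2(6/\delta)^{m_s}$. Consequently,

$${\rm KL}_s:={\rm KL}\big((\omega_u)_{u\ge s}\,\|\,\nu\big)\lesssim\sum_{u\ge s}\Big(L\,\tilde{\mathbb E}m_u+\frac{B^2\ell}{u^2}\Big).$$

There are $O(L)$ levels, and $\sum_{s\le u}s^2\le\frac43u^2$. By (5),

$$\sum_ss^2\,{\rm KL}_s\lesssim B^2\ell L.\tag{8}$$

**Step 2: predicting $f$.** Any sequence of messages determines sets $T_s$ and weights $w_i$. We take $T_s=\emptyset$ if the constraints are inconsistent. Put $\tilde g_i=\tilde g_i^{\,w_i}$. Apply Lemma B.2 in order of decreasing $w_i$, breaking ties by index, with

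$$y_i=\zeta_i\tilde g_i,\qquad\gamma_i=\lambda\tilde g_i^2/w_i^2 .$$

The reward collected at level $s$ is

$$R_s=\sum_{i:\,w_i=s}\Big(\zeta_i\tilde g_i\hat f_i-\frac\lambda{s^2}\tilde g_i^2\hat f_i^2\Big).$$

It depends only on the signs and on $(\omega_u)_{u\ge s}$. For fixed messages, $\hat f_i$ depends only on earlier signs. The inequality $\cosh x\le e^{x^2/2}$ then gives $\mathbb E\exp(2\lambda R_s/s^2)\le1$. By (2),

$$\tilde{\mathbb E}R_s\le\frac{s^2}{2\lambda}({\rm KL}_s+Z_s),$$

where $\mathbb EZ_s\le1$ and $Z_s$ does not depend on $(f,g)$.

**Step 3: averaging.** Given the lists, $\tilde g_i$ has mean $g_i$ and second moment at most $g_i^2+2w_i^2$. Average the inequality of Lemma B.2 over the messages and use (7). This yields

$$\sum_i\zeta_if_ig_i\le\lambda(n+6\|f\|^2)+\mu(4n+33\|g\|^2)+\frac{4A^2\ell}\mu+\sum_s\frac{s^2}{2\lambda}({\rm KL}_s+Z_s).$$

Apply (8), replace $(\lambda,\mu)$ by $(\lambda/6,\mu/33)$, and take the supremum and the expectation. ∎

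We now prove Lemma 4.1. Center all functions under $P$. Their sample vectors lie in $F_A$ and $G_B$ with $A=2C_f$ and $B=2C_g$. To see this, take $\phi_{ij}=\frac12(K(X_{ij},\cdot)-\mathbb EK(X_j,\cdot))$, work in the span of these vectors, and do the same for $Y$.

We symmetrize with offsets, as in Liang et al. (2015). By Jensen's inequality, $P$ below may be replaced by the empirical law of an independent sample. Swapping corresponding observations between the samples leaves the quadratic terms unchanged, and so introduces random signs in the product term. Splitting the supremum in two and applying Lemma C.1 gives

$$\mathbb E\sup_{f,g}\big[(P_n-P)fg-\lambda(P_n+P)f^2-\mu(P_n+P)g^2\big]\lesssim\lambda+\mu+\frac\ell n\Big(\frac{A^2}\mu+\frac{B^2L}\lambda\Big).\tag{9}$$

This holds for any joint law of the two views. Apply it with both views equal to $X$, both budgets equal to $A$, $g=-f$ and $\lambda=\mu=1/6$. We obtain

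$$\mathbb E\sup_f\,(Pf^2-2P_nf^2)\lesssim1+A^2\ell L/n .$$

Next, let $M_f=\sup_f|P_nf|=C_f\max_j\|(P_n-P)K(X_j,\cdot)\|_{\mathcal H}$. Each of these norms has mean at most $n^{-1/2}$. The bounded differences inequality and a union bound give $\mathbb EM_f^2\lesssim A^2\ell/n$. If $f$ has empirical variance at most one, then $P_nf^2\le1+M_f^2$. The supremum $V_f$ of $(P_n+P)f^2$ over such $f$ therefore satisfies $\mathbb EV_f\lesssim1+A^2\ell L/n$. The corresponding bounds hold for $M_g$ and $V_g$ with $B^2$ in place of $A^2$.

If $P\in\mathcal P_{\rm irr}$, then $Pfg=0$. So $\hat\rho$ is at most the supremum in (9) plus $\lambda V_f+\mu V_g+M_fM_g$. Taking expectations and optimizing over $\lambda$ and $\mu$ gives

$$\mathbb E\hat\rho\lesssim A\sqrt{\frac\ell n}+B\sqrt{\frac{\ell L}n}+\frac{AB\ell L}n .$$

Since $\hat\rho\le1$, we may assume that $A^2\ell\le n$. Substituting $L\le\log(eB)+A/B$ finishes the proof. ∎

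## D. Proof of Lemma 4.2

Center the kernel features at their sample means and divide them by two. With $A=2C_f$ and $B=2C_g$, every vector in $F_A$ or $G_B$ now has coordinate sum zero. Let $F$ and $G$ be the intersections of these sets with the Euclidean ball of radius $\sqrt n$. Put

$$D=240A^2\ell,\qquad\epsilon=\sqrt{D/n},$$

so that $D/\epsilon=\epsilon n$. We must show that

$$\mathbb E\sup_{f\in F,\,g\in G}\sum_if_{\pi(i)}g_i\lesssim\epsilon n .$$

By Cauchy–Schwarz, we may assume that $\epsilon\le1/2$.

### D.1. Light pairs

Let $\psi(x)=\log(1+x+x^2)$ and $\eta=\epsilon/4$. We have $x\le\psi(x)+x\mathbf 1\{x>1\}$. Also, with $y=1+x+x^2$, we have $\psi''(x)=(3-2y)/y^2\ge-1/3$.

The permanent inequality of Carlen, Lieb & Loss (2006) states that, for nonnegative functions $h_i$,

$$\mathbb E\prod_ih_i(\pi(i))\le\prod_i\Big(\frac1n\sum_kh_i(k)^2\Big)^{1/2}.$$

For $u,v\in\mathbb R^n$ with $\sum_ku_k=0$, it gives

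$$\mathbb E\exp\Big(\frac12\sum_i\psi(\eta u_{\pi(i)}v_i)-\frac{\eta^2}{2n}\|u\|^2\|v\|^2\Big)\le1 .$$

Round $f$ and $g$ independently, using Lemma B.1 with $s=1$. The expected squared norms of the roundings are at most $3n$, so (2) yields

$$\tilde{\mathbb E}\sum_i\psi(\eta\tilde f_{\pi(i)}\tilde g_i)\le9\eta^2n+8A^2\ell+2Z .$$

The product $\tilde f_{\pi(i)}\tilde g_i$ has mean $f_{\pi(i)}g_i$ and variance at most $2f_{\pi(i)}^2+2g_i^2+4$. These variances sum to at most $8n$. By the bound on $\psi''$, removing the rounding costs at most $\frac43\eta^2n$. Hence $\sum_i\psi(\eta f_{\pi(i)}g_i)\le D+2Z$, and

$$\sum_if_{\pi(i)}g_i\le\frac4\epsilon(D+2Z)+\sum_if_{\pi(i)}g_i\,\mathbf 1\{f_{\pi(i)}g_i>4/\epsilon\}.\tag{10}$$

The first term has expectation $O(\epsilon n)$.

### D.2. Heavy pairs

In the last sum of (10), consider the indices with $|f_{\pi(i)}|\le|g_i|$. The others are handled by exchanging the views, since we use only that both budgets are at most $A$.

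Indices with $|f_{\pi(i)}|\le2\epsilon|g_i|$ contribute at most $2\epsilon n$. For the rest, round $|f_{\pi(i)}|$ and $|g_i|$ down to powers of two, $t$ and $s$. Then

$$\epsilon s\le t\le s\le\sqrt D,\qquad\epsilon ts\ge1,\tag{11}$$

and in particular $t\ge1$. It suffices to bound the sum of $tsN_{t,s}$ over the pairs in (11), where

$$N_{t,s}=\#\{i:|f_{\pi(i)}|\ge t,\ |g_i|\ge s\}.$$

Below, the levels are the powers of two in $[1,\sqrt D]$.

**Step 1: compression.** Compress $g$ starting from $E=G$, with $\delta=0$, always picking the smallest wrong index. The centers lie in $G$. Together with (5) and (6), this gives

$$|T_s|\le4n/s^2,\qquad\sum_ss^2|T_s|\le22n,\qquad\sum_ss^2m_s\le D .$$

For each power of two $r\in[1,1/\epsilon]$, compress $f$ separately as follows. Start from $E=F$, and visit in decreasing order the levels $u$ for which $ru$ is also a level. Write $h=c(E)$. While some $i\in T_{ru}$ has $|f_{\pi(i)}|\ge u$ and $|h_{\pi(i)}|<u/2$, impose whichever constraint $\pm v_{\pi(i)}\ge u$ is satisfied by $f$, and store the triple $(i,u,\pm)$. At the end of the level, put $S_u=\{k:|h_k|\ge u/2\}$.

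Let $k_u$ be the number of triples stored at level $u$. By (4), $\sum_uu^2k_u\le D$. Moreover, $|S_t|\le4n/t^2$, and

$$N_{t,rt}\le\#\{i\in T_{rt}:\pi(i)\in S_t\}.$$

**Step 2: a union bound.** Fix $(t,s)$ satisfying (11). Put

$$r=s/t,\qquad\beta=\epsilon r\le1,\qquad\Gamma=\sqrt{\epsilon ts}=t\sqrt\beta\ge1,\qquad\lambda=1+\log\Gamma .$$

A *record* $\omega$ consists of the constraints on $g$ at levels $\ge s$ and the stored triples at levels $\ge t$, both as unordered sets. Consider the finite collection of records that arise from some $(f,g,\pi)$. Give each the weight

$$w(\omega)=\prod_{u\ge t}\Big(\frac{\beta^2}u\Big)^{k_u}\Big(\frac{\epsilon^2}{u^3}\Big)^{m_{ru}}.$$

The constraints on $g$ determine the sets $T_{ru}$. Summing first over the triples and then over those constraints,

$$\sum_\omega w(\omega)\le\prod_{u\ge t}\Big(1+\frac{2\beta^2}u\Big)^{4n/(ru)^2}\Big(1+\frac{3\epsilon^2}{u^3}\Big)^n\le\exp\Big(\sum_{u\ge t}\frac{11D}{u^3}\Big)\le e^{13D/t^3}.$$

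For a fixed record, let $J$ be the set of indices in its triples. Then $|J|\le D\le n/4$. For any permutation $\pi$, the record and the restriction $\pi|_J$ determine $S_t$, which we take to be empty if the constraints are inconsistent. Given $\pi|_J$, the count

$$W_\omega=\#\{i\in T_s\setminus J:\pi(i)\in S_t\}$$

is hypergeometric with mean at most $8|T_s|/t^2$. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence

$$\mathbb E\exp\big(\lambda W_\omega-8e^\lambda|T_s|/t^2\big)\le1 .$$

Apply (2) to point masses, with $\nu$ proportional to $w$. There is a variable $Z_{t,s}\ge0$ with $\mathbb EZ_{t,s}\le1$ such that every record satisfies

$$\lambda W_\omega\le8e\Gamma|T_s|/t^2+\log(1/w(\omega))+13D/t^3+Z_{t,s}.$$

Because $t=\Gamma/\sqrt\beta$ and $\epsilon=\beta/r$, we have for $u\ge t$

$$\log\frac u{\beta^2}\lesssim\lambda\log\frac{eu}{t\beta},\qquad\log\frac{u^3}{\epsilon^2}\lesssim\lambda r^2\log\frac{eu}{t\beta}.$$

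The record of $(f,g,\pi)$ satisfies $N_{t,s}\le|J|+W_\omega$. Dividing by $\lambda\ge1$, we conclude that

$$N_{t,s}\lesssim\frac{\Gamma|T_s|}{t^2}+\sum_{u\ge t}(k_u+r^2m_{ru})\log\frac{eu}{t\beta}+\frac D{t^3}+Z_{t,s}.\tag{12}$$

**Step 3: summation.** Multiply (12) by $ts=rt^2$ and sum over (11). All indices of summation are powers of two. The first term contributes at most

$$\epsilon\sum_ss^2|T_s|\sum_{t\ge1/(\epsilon s)}(\epsilon ts)^{-1/2}\lesssim\epsilon n .$$

For fixed $r$, we have $\sum_{t\le u}t^2\log(eu/(t\beta))\lesssim u^2\log(e/\beta)$ and $\sum_uu^2(k_u+r^2m_{ru})\le2D$. The second term therefore contributes at most a constant times

$$D\sum_{r\le1/\epsilon}r\log\frac e{\epsilon r}\lesssim\frac D\epsilon=\epsilon n .$$

The third contributes at most $D\sum_{r\le1/\epsilon}r\sum_{t\ge1}t^{-1}\lesssim\epsilon n$. The last does not depend on $(f,g)$, and its expected contribution is at most $\sum_{t,s}ts\le4D\le4\epsilon n$. Together with (10), this proves Lemma 4.2. ∎

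## E. Proofs of Theorem 4.3 and Corollary 4.4

The lower bounds of the theorem were proved in Section A. For the upper bounds, let $r_0$ denote $r_{\rm irr}$ or $r_{\rm ind}$, and let $C_0$ be a constant valid in Lemmas 4.1 and 4.2.

Against $\mathcal P_{\rm irr}$, reject when $\hat\rho>4C_0r_0$. This test has level $1/4$ by Markov's inequality. Against $\mathcal P_{\rm ind}$, reject when $\hat\rho$ exceeds the $3/4$ quantile of $\hat\rho_\pi$. This test has level $1/4$ by exchangeability. By Lemma 4.2 and Markov's inequality, its threshold is at most $4C_0r_0$ for every data set.

Suppose that $\rho(P)\ge r\ge\max\{72,33C_0\}\,r_0$. Then $r\le1$, so $r_0<1$ and $r_0\ge C_f/\sqrt n$. Choose $f,g$ feasible in (1) with covariance at least $r/2$, and center them. Both are then bounded by $2C_f$. Each of $P_nf$, $P_ng$, $P_nf^2$, $P_ng^2$ and $P_nfg$ has variance at most $4C_f^2/n$.

By Chebyshev's inequality, with probability at least $3/4$ all five lie within $9C_f/\sqrt n\le r/8$ of their means. On that event the empirical variances are at most $2$, and the empirical covariance is at least $r/4$. Dividing both functions by $\sqrt2$ gives $\hat\rho\ge r/8>4C_0r_0$. This proves the theorem.

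For the corollary, multiply the two averages in the definition of a bicluster by $C_f$ and $C_g$. This shows that height $\tau$ implies $\rho(P)\ge C_fC_g\tau$, which gives the upper bound.

Conversely, in each alternative of Section A, the functions $f$ and $g$ have equal coefficients on index sets $S$ and $T$, and all covariances between covariates in $S$ and in $T$ are equal. In A.1 this follows from symmetry, and in A.2 the common value is $r/(qM)$. Up to additive constants, $f/C_f$ and $g/C_g$ are thus averages of functions in the unit ball that form a bicluster of height $\operatorname{cov}(f,g)/(C_fC_g)$. The lower bounds of Section A therefore apply. ∎
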